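# Joint Demographic Parity for Individualized Treatment Rules: Minimax Rates and Optimal Recruitment

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment rules are increasingly required to be independent of several sensitive attributes at once. Constraining a few covariances does not ensure this, and estimating a treatment rate in every subgroup takes more participants than there are subgroups. We determine the minimax error of learning under joint demographic parity, up to constants, for every known distribution of subgroup sizes with no majority subgroup and for every small fairness tolerance. It is governed by an explicit effective number of subgroups. With $M$ equal subgroups, rules of complexity $d$ and zero tolerance, accuracy $\varepsilon$ requires a sample of order $\min\{(d+M)/\varepsilon^2,\ d/\varepsilon^4+\sqrt{dM}/\varepsilon^2\}$. The optimum is attained by a sequence of convex programs, each using one proxy learned from participants who share their attributes. If the trial can recruit such participants deliberately, the dependence on the attributes disappears. Order $d/\varepsilon^4$ participants are then sufficient, and in general necessary. For Vapnik–Chervonenkis classes $d/\varepsilon^2$ suffice up to logarithms, the number needed with no fairness constraint.

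## 1 Introduction

An individualized treatment rule (ITR) assigns treatment according to a person's characteristics, and it can be estimated directly from a randomized trial (Zhao et al., 2012; Kitagawa and Tetenov, 2018). When the treatment is a training place or a welfare benefit, the rule may also have to satisfy demographic parity: the decision should be independent of the sensitive attributes. Cui et al. (2025) posed this problem for a vector of $K$ attributes. They replaced independence by one covariance proxy per attribute, which gives a convex program as in Zafar et al. (2017). They left open how to reach independence itself.

The obstacle is the number of subgroups, which is $M=2^K$ for $K$ binary attributes. The guarantees of Agarwal et al. (2018) need many observations in each subgroup. Those of Kearns et al. (2018) need a sample at least proportional to $M$ when all unions of subgroups are protected. Minimax results for fair classification concern binary attributes (Zeng et al., 2024; Hou and Zhang, 2024). Marginal constraints control joint unfairness only under further conditions (Molina and Loiseau, 2022). Recent work on fair ITRs develops adversarial and multi-objective methods (Chen et al., 2026; Bian et al., 2026). To our knowledge, the sample size needed to learn a jointly fair rule has not been determined.

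The closest results concern auditing one given rule. Monteiro Paes et al. (2024) showed that a relaxed notion of subgroup fairness can be tested at fixed accuracy from order $\sqrt M$ observations. They also gave a test that uses $O(\varepsilon^{-4})$ observations collected in pairs. Lum et al. (2022) removed the bias from the estimated variance of subgroup rates. The use of coinciding observations comes from distribution testing (Goldreich and Ron, 2011; Paninski, 2008), where choosing which distribution to sample is also known to help (Levi et al., 2013; Diakonikolas and Kane, 2016). The same debiasing appears in jackknife instrumental variables (Angrist et al., 1999).

Learning poses further problems. The rule is selected from the data, the best rule need not be exactly fair, and the debiased criterion is not convex. Our contributions are as follows.

(i) We find the minimax error as a function of the sample size, the complexity of the rules, the tolerance and the whole distribution of subgroup sizes. It has a regime with no counterpart in testing, in which adding subgroups costs nothing.

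(ii) We attain this error with polynomially many convex programs. No smoothness, margin or outcome model is assumed, and most subgroups may be absent from the trial.

(iii) We show that recruitment can make learning independent of the attributes. Matched pairs are optimal among all adaptive designs when subgroups are numerous. For classes of finite VC dimension, matched sets of several sizes recover the unconstrained rate up to logarithms.

## 2 Preliminaries

### 2.1 Individualized treatment rules

Each participant has covariates $X$, sensitive attributes $S$, a treatment $A$ and a reward $R\in[0,1]$. The treatment is uniform on $\{-1,1\}$ and independent of $(X,S)$. Let $Z$ be the information that a rule may use, either $(X,S)$ or $X$.

A rule is a function $f$ with values in $[-1,1]$. Its decision $D$ equals $1$ with probability $\{1+f(Z)\}/2$ and $-1$ otherwise. Its value is
$$\mathcal V(f)=ER+E\{RAf(Z)\}.$$

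Let $\mathcal F$ be a convex class of rules that contains the lottery $f=0$. We say that $\mathcal F$ has *complexity* $d$ if, for all points $z_i$ and real weights $w_i$,
$$E\sup_{f\in\mathcal F}\Big|\sum_i\eta_iw_if(z_i)\Big|\le\sqrt d\,\|w\|_2,\tag{1}$$
where the $\eta_i$ are independent uniform signs. We assume $1\le d\le n$, where $n$ is the sample size, and we assume that all suprema are measurable.

Condition (1) holds for rules of squared norm at most $d$ in the Hilbert space of a kernel bounded by one. It also holds for mixtures of deterministic rules from a VC class, with $d$ a constant multiple of the VC dimension (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8). Our lower bounds use the linear class
$$\mathcal F_d=\{x\mapsto\beta^\top x:\ \|\beta\|_2^2\le d,\ \|\beta\|_\infty\le1\}$$
on the unit $\ell_1$ ball of $\mathbb R^{n+2}$. This class has complexity $d$.

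### 2.2 A motivating example

Let $S$ be uniform on $\{-1,1\}^K$ with $K\ge2$. Let $X_1$ be an independent uniform sign, let $X_2=\prod_kS_k$, and let the treatment effect be proportional to $X_1+2X_2$. This is a version of the gerrymandering example of Kearns et al. (2018).

The rule $D=X_1$ is fair. The rule $D=X_2$ has higher value and is determined by $S$. Both proxies of Cui et al. vanish for both rules. Estimated subgroup rates are also unhelpful when $n\ll M$, since most observed subgroups have one member and so have rate zero or one under either rule.

Now take two people with the same attributes. Their decisions are uncorrelated under the first rule and identical under the second. A random sample contains about $n^2/(2M)$ such pairs.

### 2.3 Demographic parity individualized treatment rules

Let $\nu$ be the law of $S$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\nu)$. Write $\mu_f(s)=E\{f(Z)\mid S=s\}$.

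**Definition 2.1 (Joint unfairness).** The joint unfairness of $f$ is $U(f)=\{\operatorname{Var}\mu_f(S)\}^{1/2}$.

We have $U(f)=0$ exactly when $D$ is independent of $S$. Moreover,
$$U(f)=\sup\{\operatorname{Cov}(h(S),D):\ \operatorname{Var}h(S)\le1\},$$
so $U$ controls all covariance proxies of the decision at once. By Chebyshev's inequality, at most a fraction $U(f)^2/(4t^2)$ of the population belongs to subgroups whose treatment rate differs from the overall rate by more than $t$.

For a tolerance $c\ge0$, let $\mathcal V_c=\sup\{\mathcal V(f):f\in\mathcal F,\ U(f)\le c\}$. The error of an estimated rule is its lost value plus its excess unfairness:
$$L_c(\hat f)=\{\mathcal V_c-\mathcal V(\hat f)\}_++\{U(\hat f)-c\}_+ .$$
Our rates have the form
$$\mathcal E(\rho)=\varepsilon_0+\frac{\rho^2}{c+\rho},\qquad\varepsilon_0=\sqrt{d/n}.$$
Below, $C$ denotes absolute constants and $C_\alpha$ denotes constants that depend only on a failure probability $\alpha$.

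## 3 Methodology

In Sections 3.1–3.3, participants are sampled at random and $S$ is discrete. The subgroup sizes $p_s=\nu\{s\}$ are known, for example from a census.

### 3.1 The effective number of subgroups

Let $m_s=np_s$ be the expected number of participants from subgroup $s$. Define
$$\Psi(\lambda)=\sum_s\min\Big\{1,\ m_s,\ \frac{1+m_s}{\lambda}\Big\},\qquad M^*=\min_{\lambda\ge1}\{d\lambda+\Psi(\lambda)\}.\tag{2}$$
Then $d\le M^*\le2n$. With $\lambda$ a minimizer, call a subgroup *large* if $m_s\ge\lambda$, *medium* if $1/\lambda\le m_s<\lambda$, and *rare* otherwise.

The three terms in $\Psi$ are the costs of three strategies. We can estimate a subgroup's treatment rate, ignore the subgroup, or compare pairs of its members.

### 3.2 A fairness proxy learned from peers

Use the first $n_1=\lfloor n/2\rfloor$ participants to form
$$\widehat V(f)=n_1^{-1}\sum_{i\le n_1}R_iA_if(Z_i).$$
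Draw $N$ from the Poisson distribution with mean $n/4$, and use the next $N$ participants to assess fairness. If fewer than $N$ remain, return the lottery. Let $N_s$ be the number of these participants in subgroup $s$.

Put $\mathcal G=\{f-a:f\in\mathcal F,\ |a|\le1\}$ and $Q(g)=\|\mu_g\|^2$. Then $U(f)^2=\min_{|a|\le1}Q(f-a)$.

Let $H$ be the set of large subgroups with $N_s\ge m_s/8$, and let $\bar g_s$ be the sample mean of $g$ in subgroup $s$. In each medium subgroup, form $J_s=\lfloor N_s/2\rfloor$ disjoint pairs $(Z_{sj},Z'_{sj})$ in order of arrival, and put $w_s=p_s/EJ_s$. Define
$$\widehat B(g,h)=\sum_{s\in H}p_s\bar g_s\bar h_s+\sum_{s\text{ medium}}w_s\sum_{j\le J_s}\frac{g(Z_{sj})h(Z'_{sj})+h(Z_{sj})g(Z'_{sj})}2,\tag{3}$$
and let $\widehat Q(g)=\widehat B(g,g)$.

For fixed $g$, the map $h\mapsto\widehat B(g,h)$ acts as a single covariance proxy. It weights each participant by the centred decision that $g$ gives to that participant's partner or subgroup.

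### 3.3 Estimation by convex programs

Let $\rho^2=M^*/n$. For the value levels $v_j=-1+j\varepsilon_0\le1$, $j=0,1,\ldots$, put
$$\mathcal K_j=\{f-a:\ f\in\mathcal F,\ |a|\le1,\ \widehat V(f)\ge v_j\}.$$
For each nonempty $\mathcal K_j$, start at any $g^0\in\mathcal K_j$. For $t=0,\ldots,n-1$, compute
$$h^t\in\operatorname*{arg\,min}_{h\in\mathcal K_j}\widehat B(g^t,h),\qquad g^{t+1}=g^t+\frac2{t+2}(h^t-g^t).\tag{4}$$
It is enough to solve each minimization to accuracy $1/n$. The components $f$ and $a$ are averaged along with $g$. Call the result $g_j=f_j-a_j$.

Let $\Lambda=C/\alpha$ be the constant in Lemma A.2, and put $\delta=\Lambda(\rho^2+c\varepsilon_0)$. The estimator is $\hat f=f_{\hat j}$, where $\hat j$ is the largest $j$ with
$$\widehat Q(g_j)\le c^2+8\delta.$$
If there is no such $j$, return the lottery.

Iteration (4) is the algorithm of Frank and Wolfe (1956). Each step optimizes a linear function over $\mathcal F$ under one linear constraint, and there are at most $3n^{3/2}$ steps in total. For $\mathcal F_d$, a step is a convex program with one quadratic constraint. For a general class, its cost is that of constrained weighted learning over the class.

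### 3.4 Matched recruitment

Now let $S$ be arbitrary, and suppose that the trial can recruit several people with the same attributes. A *matched set* is obtained by drawing $S$ from $\nu$ and then drawing its members independently given $S$. The law $\nu$ need not be known. As before, $\widehat V$ uses $n_1$ ordinary participants.

**Matched pairs.** Recruit $\lfloor n/4\rfloor$ matched pairs $(Z_i,Z_i')$. Replace (3) by the average of $\{g(Z_i)h(Z_i')+h(Z_i)g(Z_i')\}/2$, and apply Section 3.3 with $\rho^2=\sqrt{d/n}$.

**Matched sets.** Let $\mathcal D$ be a class of $\pm1$-valued rules that contains a constant rule and has VC dimension at most $d$. Put $\ell=\log(en/d)$. Form $\mathcal D'\subset\mathcal D$ by keeping one rule for each pattern of decisions on the first $n_1$ participants. Recruit $r=\lceil8\{d\ell+\log(3/\alpha)\}\rceil$ independent batches, each with a budget of $b=\lfloor n/(2r)\rfloor$ people. In each batch, estimate $U(f)$ as follows.

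1. Let $\hat a$ be the mean of $f$ over $\lfloor b/2\rfloor$ ordinary participants, and put $g=f-\hat a$.
2. Let $T=\lceil\log_2b\rceil$, and let $J$ be the largest integer with $2^J\le b/(2T)$. For $j=1,\ldots,J$, recruit $k_j=\lfloor b/(2^{j+1}T)\rfloor$ matched sets of size $2^j$.
3. Put $t_j=4(2^{-j}\log b)^{1/2}$ and $\phi_j(x)=x^2I(|x|>t_j)$. For a set of size $2^j$, let $Y_j=\phi_j(\bar g_j)-\phi_{j-1}(\bar g_{j-1})$. Here $\bar g_j$ is the mean of $g$ over the set and $\bar g_{j-1}$ is its mean over the first half.
4. Average $Y_j$ over the $k_j$ sets, sum over $j$ to get $\widetilde Q$, and report $\widetilde Q_+^{1/2}$.

This is a thresholded multilevel Monte Carlo estimate (Giles, 2008). Let $\widehat U(f)$ be the median over the batches. The estimator maximizes $\widehat V$ over $\mathcal D'$ subject to $\widehat U(f)\le c+C_\alpha\ell^2\varepsilon_0$.

## 4 Theoretical results

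The first two theorems determine the minimax error under random sampling.

**Theorem 4.1 (Risk bound).** *Let $\mathcal F$ have complexity $d$, and let $\rho^2=M^*/n$. For every $c\ge0$, every $\alpha\in(0,1)$ and every distribution with $S\sim\nu$, the estimator of Section 3.3 satisfies*
$$\mathcal V_c-\mathcal V(\hat f)\le C_\alpha\varepsilon_0,\qquad U(\hat f)^2\le c^2+C_\alpha(\rho^2+c\varepsilon_0)\tag{5}$$
*with probability at least $1-\alpha$. In particular, $L_c(\hat f)\le C_\alpha\mathcal E(\rho)$.*

**Theorem 4.2 (Minimax optimality).** *There is an absolute constant $\kappa>0$ with the following property. Let $d\ge4$ be an integer, $0\le c\le1/7$, $\max_sp_s\le1/2$ and $\mathcal F=\mathcal F_d$. Consider any method that knows $\nu$, observes $n$ randomly sampled participants and returns a rule based on $X$, inside or outside $\mathcal F_d$. Then, for some distribution with $S\sim\nu$,*
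$$P\Big\{L_c(\hat f)\ge\kappa\,\mathcal E\big(\sqrt{M^*/n}\big)\Big\}\ge2^{-10}.$$
*If $\nu$ is uniform, this holds even when the returned rule may use $S$.*

Thus (2) gives the right rate for each $\nu$ separately. The next theorem identifies what recruitment can add.

**Theorem 4.3 (Optimal recruitment).**

*(a) For arbitrary $S$, the matched-pair estimator satisfies (5) with $\rho^2=\sqrt{d/n}$, with probability at least $1-\alpha$.*

*(b) Let $\nu$ be uniform on $M\ge2$ subgroups, and let $d$, $c$ and $\mathcal F$ be as in Theorem 4.2. Allow a method to choose each participant's subgroup using all earlier data and to return any rule based on $(X,S)$. Then, for some distribution, $L_c(\hat f)\ge\kappa\mathcal E(\rho)$ with probability at least $2^{-10}$, where*
$$\rho^2=\{d+\min(M,\sqrt{dn})\}/n.$$

Since $M^*\le d+M$, the bound in (b) is attained by random sampling when $M\le\sqrt{dn}$ and by matched pairs otherwise. The rate $\sqrt{d/n}$ for squared unfairness resembles that of convex aggregation (Tsybakov, 2003). It reflects the size of the class, and it improves for classes of finite VC dimension.

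**Theorem 4.4 (Parity at the unconstrained rate).** *Define $L_c$ with $\mathcal D$ in place of $\mathcal F$. For arbitrary $S$, every distribution and every $c\ge0$, the matched-set estimator satisfies*
$$L_c(\hat f)\le C_\alpha\sqrt{d/n}\,\log^2(en/d)$$
*with probability at least $1-\alpha$.*

The order $\sqrt{d/n}$ is unavoidable without any fairness constraint (Kitagawa and Tetenov, 2018; see also Section B.1). Theorem 4.4 covers the deterministic linear rules studied by Cui et al. For these rules, joint parity costs only logarithmic factors in sample size, however many attributes are protected.

## 5 Examples

### 5.1 Equal subgroups

For $M$ equal subgroups, $\Psi(\lambda)=\min\{M,n,(M+n)/\lambda\}$. Hence
$$M^*=\min\big\{d+\min(M,n),\ 2\sqrt{d(M+n)}\big\}.$$
The right side also bounds $M^*$ for any $\nu$ on $M$ subgroups. By Theorems 4.1–4.3, the minimax sample size for $c=0$ and small error $\varepsilon$ has the following order.

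| Number of subgroups | Random sampling | Best recruitment design |
|---|---|---|
| $M\le d/\varepsilon^2$ | $(d+M)/\varepsilon^2$ | $(d+M)/\varepsilon^2$ |
| $d/\varepsilon^2\le M\le d/\varepsilon^4$ | $d/\varepsilon^4$ | $d/\varepsilon^4$ |
| $M\ge d/\varepsilon^4$ | $\sqrt{dM}/\varepsilon^2$ | $d/\varepsilon^4$ |

For fixed $c\in(0,1/7]$, random sampling needs order $d/\varepsilon^2+\sqrt{dM}/\varepsilon$. Matched pairs need only $d/\varepsilon^2$.

### 5.2 Many binary attributes

Let the $K$ attributes be independent copies of a Bernoulli variable with entropy $h>0$. Fix $d$ and $c$ as in Theorem 4.2, and let $n=\lceil e^{aK}\rceil$ with $a>0$. As $K\to\infty$, the minimax error tends to zero if $a>h/2$ and stays bounded away from zero if $a<h/2$.

To see this, fix a small $u>0$. The set $\mathcal T$ of subgroups with $|\log p_s+hK|\le uK$ has mass tending to one, and $|\mathcal T|\le e^{(h+u)K}$. If $a>h/2$, then
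$$M^*\le o(n)+2\sqrt{d(|\mathcal T|+n)}=o(n).$$
If $a<h/2$, then $m_s\le1/n$ on $\mathcal T$ for large $K$. Hence $\Psi(\lambda)\ge n\nu(\mathcal T)$ for all $\lambda\le n$, and $M^*\ge n-o(n)$.

### 5.3 Continuous attributes

Let $S\in[0,1]^K$ have a known law. Suppose that $|\mu_f(s)-\mu_f(s')|\le\|s-s'\|_\infty^\beta$ for all $f\in\mathcal F$, where $0<\beta\le1$. Apply Theorem 4.1 to cubes of side $1/k$. This coarsening does not increase $U(f)^2$ and lowers it by at most $k^{-2\beta}$.

For fixed $d$ and $c=0$, optimizing over $k$ gives
$$L_0(\hat f)=O_p(n^{-e}),\qquad e=\begin{cases}\beta/(2\beta+K),&K\le2\beta,\\ 1/4,&2\beta\le K\le4\beta,\\ 2\beta/(4\beta+K),&K\ge4\beta.\end{cases}$$
For $K>2\beta$, this is faster than the rate $n^{-\beta/(2\beta+K)}$ for estimating the subgroup treatment rates themselves. We claim only the upper bound in this example.

## 6 Concluding remarks

A rule can be made nearly independent of many attributes without estimating its treatment rate in each subgroup. Under random sampling, the cost is described by $M^*$. Under matched recruitment, it does not depend on the attributes.

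The results have limits. The measure $U$ is a population average and does not protect every very small subgroup. Theorem 4.1 uses known subgroup sizes. For unequal subgroups, we have not determined whether rules that see $S$ can improve on the bound of Theorem 4.2. The estimator in Theorem 4.4 uses exhaustive search, and its logarithmic factors may be removable.

## Supplementary material

### A. Proofs of Theorems 4.1 and 4.3(a)

Note that $|g|\le2$ on $\mathcal G$, that $1/n\le\varepsilon_0^2\le\rho^2\le2$, and that $L_c\le3$. By enlarging $C_\alpha$, we may assume $n\ge16/\alpha$. Chebyshev's inequality then gives $P(N>n-n_1)\le4/n\le\alpha/4$. We may therefore analyse an unrestricted Poisson sample, in which the counts $N_s$ are independent with means $m_s/4$.

**Lemma A.1.** *For any points and weights,*
$$E\sup_{g\in\mathcal G}\Big|\sum_i\eta_iw_ig(z_i)\Big|\le2\sqrt d\|w\|_2,\qquad E\sup_{g,h\in\mathcal G}\Big|\sum_i\eta_iw_ig(z_i)h(z_i')\Big|\le C\sqrt d\|w\|_2 .$$
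*The second bound also holds with $\mu_g(s_i)\mu_h(s_i)$ in place of $g(z_i)h(z_i')$.*

*Proof.* The first bound follows from (1). For the second, write $4xy=(x+y)^2-(x-y)^2$. Then apply the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to the square function on $[-4,4]$. For the last claim, draw $z_i$ and $z_i'$ independently given $S=s_i$, and use Jensen's inequality. ∎

**Lemma A.2.** *Fix $b_0,b_1\in L_2(\nu)$, and let $\Lambda=C/\alpha$ with $C$ sufficiently large. With probability at least $1-\alpha/2$, for all $g,h\in\mathcal G$ and $i=0,1$,*
$$|\widehat Q(g)-Q(g)|\le\tfrac12\|\mu_g-b_i\|^2+\Lambda(\rho^2+\varepsilon_0\|b_i\|),\tag{6}$$
$$-\Lambda\rho^2\le\widehat Q(g-h)\le\Lambda.\tag{7}$$

*Proof.* Let $\psi_s$ be the summand of $\Psi(\lambda)$. It equals $1$ for large subgroups and $m_s$ for rare ones. For medium ones, $(1+m_s)/\lambda\le2\psi_s$.

*Medium subgroups.* Let $N'$ be Poisson with mean $m$, and let $J'=\lfloor N'/2\rfloor$. Then
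$$EJ'=\frac{2m-1+e^{-2m}}4\ge\frac{m^2}{2(1+m)}.$$
The inequality holds because $x-2+(2+x)e^{-x}$ vanishes at zero and increases for $x\ge0$. The Poisson Poincaré inequality, $\operatorname{Var}\varphi(N')\le mE\{\varphi(N'+1)-\varphi(N')\}^2$, gives
$$\operatorname{Var}J'\le mP(N'\text{ is odd})\le\min(m,m^2)\le4EJ'.$$

Let $\Delta$ be the supremum over $g,h\in\mathcal G$ of the absolute difference between the second sum in (3) and its mean, $\sum_{s\text{ medium}}p_s\mu_g(s)\mu_h(s)$.

Given the counts, the pairs are independent. By symmetrization and Lemma A.1, the deviation from the conditional mean contributes at most $C\sqrt d(\sum_sw_s^2EJ_s)^{1/2}$ to $E\Delta$.

The remaining deviation is $\sum_sw_s(J_s-EJ_s)\mu_g(s)\mu_h(s)$. Symmetrizing with an independent copy of the counts bounds its contribution by $C\sqrt d(\sum_sw_s^2\operatorname{Var}J_s)^{1/2}$.

Since $w_s^2EJ_s=p_s^2/EJ_s\le32(1+m_s)/n^2$, we obtain
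$$E\Delta\le\frac Cn\Big\{d\sum_{s\text{ medium}}(1+m_s)\Big\}^{1/2}\le\frac Cn\{d\lambda+2\Psi(\lambda)\}\le C\rho^2.$$

*Large subgroups.* Condition on the counts. Let $e_g(s)=\bar g_s-\mu_g(s)$ on $H$, and let $e_g=0$ elsewhere. For fixed $u\in L_2(\nu)$, the quantity $\langle u,e_g\rangle$ is a centred sum over individuals with weights $p_su(s)/N_s$. The squares of these weights sum to at most $8\|u\|^2/n$. Symmetrization and Lemma A.1 give
$$E\sup_g|\langle u,e_g\rangle|\le C\varepsilon_0\|u\|.\tag{8}$$

By the bounded differences inequality, this supremum is sub-Gaussian about its mean, with variance parameter $C\|u\|^2/n$. The unit sphere of functions on $H$ has a $1/2$-net with at most $5^{|H|}$ points. Maximizing over the net yields
$$E\sup_g\|e_g\|^2\le C(d+|H|)/n\le C\rho^2.$$

*Omitted subgroups.* Let $\vartheta$ be the total mass of the subgroups that do not appear in (3). By Chebyshev's inequality, a large subgroup is omitted with probability at most $16/m_s$. Rare subgroups have total mass at most $\Psi(\lambda)/n$. Hence $E\vartheta\le C\rho^2$.

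Combining the three parts,
$$|\widehat Q(g)-Q(g)|\le2|\langle\mu_g,e_g\rangle|+\|e_g\|^2+\Delta+4\vartheta.$$
We also have
$$2|\langle\mu_g,e_g\rangle|\le2|\langle b_i,e_g\rangle|+\tfrac12\|\mu_g-b_i\|^2+2\|e_g\|^2 .$$
Markov's inequality and (8) now give (6). Bilinearity gives $-4\Delta\le\widehat Q(g-h)\le16+4\Delta$, which implies (7). ∎

**Lemma A.3.** *If (7) holds, then $\widehat Q(g_j)\le\inf_{\mathcal K_j}\widehat Q+7\Lambda\rho^2$ for every nonempty $\mathcal K_j$.*

*Proof.* Fix $h\in\mathcal K_j$. By the choice of $h^t$ and by (7),
$$\begin{aligned}2\widehat B(g^t,h^t-g^t)&\le\widehat Q(h)-\widehat Q(g^t)-\widehat Q(h-g^t)+2/n\\&\le\widehat Q(h)-\widehat Q(g^t)+3\Lambda\rho^2.\end{aligned}$$
Put $x_t=\widehat Q(g^t)-\widehat Q(h)-3\Lambda\rho^2$ and $\gamma_t=2/(t+2)$. Expanding $\widehat Q(g^{t+1})$ gives
$$x_{t+1}\le(1-\gamma_t)x_t+\gamma_t^2\Lambda.$$
By induction, $x_t\le4\Lambda/(t+2)$ for $t\ge1$. Take $t=n$. ∎

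**Proof of Theorem 4.1.** By symmetrization, (1) and Markov's inequality,
$$\sup_f|\widehat V(f)-\mathcal V(f)+ER|\le C_\alpha\varepsilon_0$$
with probability at least $1-\alpha/4$. Condition on the first $n_1$ participants, so that the sets $\mathcal K_j$ are fixed.

Let $j_0$ be the largest $j$ with $\inf_{\mathcal K_j}Q\le c^2$. It exists because $0\in\mathcal K_0$. For $i=0,1$, let $b_i$ be the point of least norm in the closure of the convex set $\{\mu_g:g\in\mathcal K_{j_0+i}\}$. If there is no nonempty $\mathcal K_{j_0+1}$, then $b_1$ is not needed. We have $\|b_0\|\le c<\|b_1\|$. Work on the event of Lemma A.2.

Apply (6) along a sequence in $\mathcal K_{j_0}$ with $\mu_g\to b_0$, and then use Lemma A.3. This gives
$$\widehat Q(g_{j_0})\le\|b_0\|^2+8\delta.\tag{9}$$
Hence $\hat j\ge j_0$. Every $f\in\mathcal F$ with $U(f)\le c$ satisfies $\widehat V(f)\le v_{j_0}+\varepsilon_0$. The value bound in (5) follows.

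For the fairness bound we use an offset argument, in the spirit of Liang et al. (2015). If $g\in\mathcal K_{j_0+i}$, the projection property gives $\|\mu_g-b_i\|^2\le Q(g)-\|b_i\|^2$. Substituting this in (6),
$$Q(g)\le2\widehat Q(g)-\|b_i\|^2+2\Lambda(\rho^2+\varepsilon_0\|b_i\|).\tag{10}$$

If $\hat j=j_0$, then (9) and (10) give $Q(g_{\hat j})\le c^2+18\delta$.

If $\hat j>j_0$, then $g_{\hat j}\in\mathcal K_{j_0+1}$ and $\widehat Q(g_{\hat j})\le c^2+8\delta$. For $y=\|b_1\|\ge c$,
$$-y^2+2\Lambda\varepsilon_0y\le-c^2+2\Lambda\varepsilon_0c+\Lambda^2\varepsilon_0^2 .$$
So (10) gives $Q(g_{\hat j})\le c^2+18\delta+\Lambda^2\rho^2$.

Since $U(\hat f)^2\le Q(g_{\hat j})$, this proves (5). Taking square roots gives $U(\hat f)-c\le C_\alpha\mathcal E(\rho)$. ∎

**Proof of Theorem 4.3(a).** The pairs are independent and identically distributed, and $E\{g(Z_i)h(Z_i')\}=\langle\mu_g,\mu_h\rangle$. Symmetrization and Lemma A.1 give
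$$E\sup_{g,h}|\widehat B(g,h)-\langle\mu_g,\mu_h\rangle|\le C\sqrt{d/n}.$$
Thus (6) and (7) hold with $\rho^2=\sqrt{d/n}$. The rest of the proof is unchanged. ∎

### B. Proofs of Theorems 4.2 and 4.3(b)

In all constructions, $R$ is Bernoulli with conditional mean $1/2+A\tau/4$ for a function $\tau(X,S)$. Thus $\mathcal V(f)=1/2+E(\tau f)/4$. Let $e_1,e_2,\ldots$ be the coordinate vectors. Any randomness used by the method is counted as part of the data. It suffices to prove the lower bounds for the two terms of $\mathcal E(\rho)$ separately.

#### B.1 The term $\varepsilon_0$

This is Assouad's argument. Let $X$ be uniform on $\{e_1,\ldots,e_d\}$ and independent of $S$. Let $\tau(e_j,s)=\zeta_j\varepsilon_0/2$ for independent uniform signs $\zeta_j$. The rule with $\beta=\zeta$ belongs to $\mathcal F_d$ and is exactly fair. Relative to it, $\hat f$ loses value $\varepsilon_0G/8$, where
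$$G=d^{-1}\sum_j\{1-\zeta_jE_S\hat f(e_j,S)\}\in[0,2].$$

Under any design, flipping one sign changes the law of the data by Kullback–Leibler divergence at most $(n/d)(\varepsilon_0^2/3)=1/3$. The total variation distance is therefore at most $1/2$. It follows that $EG\ge1/2$, and hence $P(G\ge1/4)\ge1/7$.

#### B.2 A family of models

Choose a set $\mathcal C$ of subgroups with mass in $[1/4,3/4]$, which is possible because $\max_sp_s\le1/2$. Put $\xi=I_{\mathcal C}-\nu(\mathcal C)$, so that $3/7\le\|\xi\|\le1/2$.

Let $\Pi$ be the projection in $L_2(\nu)$ onto the orthogonal complement of $\{1,\xi\}$. If $h$ is supported on a set $B$, the Cauchy–Schwarz inequality gives $\|h-\Pi h\|^2\le4\nu(B)\|h\|^2$. Therefore
$$\|\Pi h\|^2\ge\|h\|^2/2\qquad\text{when }\nu(B)\le1/8.\tag{11}$$

Take disjoint blocks of subgroups $B_1,\ldots,B_k$ and amplitudes $\theta_s\in[0,1/2]$ that vanish outside the blocks. The hidden parameter $\omega$ consists of a sign $\zeta_j$ for each block and a sign $\sigma_s$ for each subgroup in a block. Given $S=s\in B_j$, a person has one of three equally likely types.

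1. $X=We_1$, where $W=\pm1$ has mean $\zeta_j\sigma_s\theta_s$.
2. $X=\xi(s)e_2$.
3. $X=W'e_{j+2}$.

Outside the blocks, $W$ has mean zero and type 3 has $X=0$. Let $\tau=WI(\text{type 1})+\xi(S)$. The law of $(A,R)$ given $(X,S)$ does not depend on $\omega$.

We use two versions of this model.

- In the *dense* version, $\sigma_s=1$, $W'=1$, and $\theta$ equals a constant $\theta^{(j)}$ on $B_j$. We require $\sum_j(\theta^{(j)})^2\le d/4$.
- In the *sparse* version, $W'=\pm1$ has mean $\sigma_s\theta_s$, and $k=d-2$.

All signs that are not fixed are independent and uniform under the prior.

Consider the linear rule with $\beta_1=1$ and $\beta_2=3c/\|\xi\|$. Let $\beta_{j+2}=-\zeta_j\theta^{(j)}$ in the dense version, and $\beta_{j+2}=-\zeta_j$ in the sparse version. This rule belongs to $\mathcal F_d$, and its subgroup means are $c\xi/\|\xi\|$. It has unfairness $c$, so
$$\mathcal V_c\ge\tfrac12+\tfrac14\big(\tfrac13+c\|\xi\|\big).$$

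For any returned rule, write $\hat f(we_1,s)=a_s+b_sw$. In the sparse version write $\hat f(we_{j+2},s)=a_s'+\gamma_sw$, and in the dense version set $\gamma_s=0$. Then $|b_s|,|\gamma_s|\le1$, and
$$3\mu_{\hat f}(s)=\varphi(s)+h_\omega(s)-(1-b_s)\zeta_j\sigma_s\theta_s,\qquad h_\omega(s)=(\zeta_j+\gamma_s)\sigma_s\theta_s.\tag{12}$$
Here $\varphi$, $b$ and $\gamma$ depend only on the data, and the terms containing $\theta_s$ are zero outside the blocks.

Let $\omega$ and $\omega'$ be independent draws from the posterior. Put $Y=\|\Pi(h_\omega-h_{\omega'})\|^2$.

**Lemma B.1.** *Suppose that $EY\ge\|\theta\|^2/16$. Suppose also that $\hat f$ uses only $X$, or that $\theta$ is constant over all subgroups. Then, for an absolute $\kappa>0$ and some parameter value,*
$$P\Big\{L_c(\hat f)>\frac{\kappa\|\theta\|^2}{c+\|\theta\|}\Big\}\ge2^{-10}.$$

*Proof.* Let $\varepsilon=\kappa\|\theta\|^2/(c+\|\theta\|)$ with $\kappa\le1$, and suppose that $L_c(\hat f)\le\varepsilon$ under $\omega$. Put
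$$x=\langle\mu_{\hat f},\xi\rangle/\|\xi\|,\qquad q=\tfrac13E(1-W\hat f\mid\text{type 1})\ge0.$$
The value and fairness requirements give
$$q+\|\xi\|(c-x)\le4\varepsilon,\qquad x^2+\|\Pi\mu_{\hat f}\|^2\le(c+\varepsilon)^2.$$
Hence $q\le5\varepsilon$ and $x\ge c-10\varepsilon$. It follows that
$$\|\Pi\mu_{\hat f}\|^2\le22\varepsilon(c+\varepsilon)\le22\kappa\|\theta\|^2.$$

Each value of $W$ has conditional probability at least $1/4$, so $\sum_sp_s(1-b_s)\le6q\le30\varepsilon$. By assumption, either $b$ or $\theta$ is constant. Since $0\le1-b_s\le2$, we get
$$\|(1-b)\theta\|^2\le60\varepsilon\|\theta\|^2\le60\kappa\|\theta\|^2 .$$
Equation (12) now gives $\|\Pi(\varphi+h_\omega)\|\le22\sqrt\kappa\,\|\theta\|$.

If the rule succeeds under both $\omega$ and $\omega'$, then $Y\le44^2\kappa\|\theta\|^2$. On the other hand, $Y\le16\|\theta\|^2$ always holds, so the hypothesis implies
$$P(Y\ge\|\theta\|^2/32)\ge2^{-9}.$$
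Choose $\kappa$ with $44^2\kappa<1/32$. With probability at least $2^{-9}$, the rule then fails under at least one of the two draws. Each draw has the same joint law with the data as the true parameter. The prior probability of failure is therefore at least $2^{-10}$. ∎

We verify the hypothesis using the following fact. If $\pi_j$ is the posterior probability that $\zeta_j=1$, then
$$P(\zeta_j\ne\zeta_j')=2E\{\pi_j(1-\pi_j)\}\ge E\min(\pi_j,1-\pi_j)\ge(1-\mathrm{TV}_j)/2.\tag{13}$$
Here $\mathrm{TV}_j$ is the total variation distance between the laws of the data under $\zeta_j=1$ and $\zeta_j=-1$. We may compute it given the parameters of the other blocks and then average, since side information can only reduce the Bayes error.

In the dense version, the likelihood factorizes over blocks under any design. The variables $\zeta_j-\zeta_j'$ are thus independent and centred given the data. If every block has mass at most $1/8$, then (11) gives
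$$EY\ge2\sum_jP(\zeta_j\ne\zeta_j')\,\|\theta I_{B_j}\|^2.\tag{14}$$
Flipping $\zeta_j$ has Kullback–Leibler divergence at most $(\theta^{(j)})^2$ times the expected number of recruits from $B_j$. This holds because a recruit has type 1 with probability $1/3$, and $\theta\log\{(1+\theta)/(1-\theta)\}\le3\theta^2$ for $0\le\theta\le1/2$.

#### B.3 Proof of Theorem 4.3(b)

Let $k=\min(M,\lfloor\sqrt{dn}\rfloor)$. If $k<16$, Section B.1 suffices.

Otherwise, partition all subgroups into $k$ blocks with masses in $[1/(2k),2/k]$. Use the dense version with the constant amplitude $\theta^2=k/(4n)\le1/4$. The norm requirement holds because $k\theta^2\le d/4$.

There are $n$ recruits in total, so the average over $j$ of the divergences is at most $\theta^2n/k=1/4$. By Pinsker's inequality, the average of $\mathrm{TV}_j$ is at most $1/2$. Equations (13) and (14) give $EY\ge\|\theta\|^2/4$. Lemma B.1 and Section B.1 complete the proof. ∎

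#### B.4 Proof of Theorem 4.2

If $\Psi(1)\le d$, then $M^*\le2d$ and Section B.1 suffices. Otherwise, since $\Psi$ is continuous and nonincreasing, there is $\lambda>1$ with $\Psi(\lambda)=d\lambda$. For this $\lambda$, we have $M^*\le2d\lambda$ and $d\lambda\le n$. We may assume $d\lambda\ge128$, since Section B.1 again suffices otherwise.

It remains to verify Lemma B.1 with $\|\theta\|^2$ of order $d\lambda/n$. Put $u_s=\min(m_s,1/\lambda)$ and
$$\Sigma_1=\sum_s\min(1,m_s/\lambda),\qquad\Sigma_2=\sum_{s:\,m_s\le1}u_s.$$
Both sums are at most $\Psi(\lambda)$, and $\Psi(\lambda)\le2\Sigma_1+2\Sigma_2$. So one of them is at least $d\lambda/4$.

*Case 1: $\Sigma_1\ge d\lambda/4$.* Make each subgroup with $m_s\ge\lambda$ a block. Merge the others greedily into blocks with $n\nu(B_j)\in[\lambda,2\lambda)$, leaving a remainder of expected size at most $\lambda$. Discard the blocks of mass above $1/8$, of which there are at most seven. The number $k$ of remaining blocks satisfies
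$$d\lambda/16\le(\Sigma_1-1)/2-7\le k\le\Sigma_1\le d\lambda.$$

Use the dense version with $(\theta^{(j)})^2=1/\{4n\nu(B_j)\}$. These squares sum to at most $k/(4\lambda)\le d/4$, and $\|\theta\|^2=k/(4n)$. Each divergence is at most $1/4$, so (13) and (14) give $EY\ge\|\theta\|^2/2$.

If $\nu$ is uniform, this case implies $d\lambda\le4\min(M,\lfloor\sqrt{dn}\rfloor)$. We then use Section B.3 instead, which covers rules that use $S$.

*Case 2: $\Sigma_2\ge d\lambda/4$.* Choose finitely many subgroups with $m_s\le1$ and $\sum_su_s\ge d\lambda/8$. If $\nu$ is uniform, choose all subgroups. Assign them one at a time to whichever of the $k=d-2\ge d/2$ blocks currently has the smallest sum of $u_s$. Every block then satisfies
$$\sum_{s\in B_j}u_s\le2\lambda+1\le3\lambda,\qquad\sum_{s\in B_j}u_s^2\le3.$$

Use the sparse version with $\theta_s^2=u_s/(4m_s)$. Then $\|\theta\|^2\ge d\lambda/(32n)$, and $\theta$ is constant when $\nu$ is uniform.

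Fix $s\in B_j$, and let $O_s$ be the event that subgroup $s$ is absent from the sample. Since $p_s\le1/n$, we have $P(O_s)\ge1/4$. Condition on $O_s$ and on the parameters of the other blocks.

We use a sign-mixture calculation as in Paninski (2008). Let $P_0$ be the law of the sample when $\theta$ is set to zero on $B_j$. For either value of $\zeta_j$, let $P_{\zeta_j}$ be the mixture over the signs $\sigma_t$ in that block. With $\tilde\sigma$ an independent copy of $\sigma$,
$$\begin{aligned}1+\chi^2(P_{\zeta_j},P_0)&=E\Big(1+\frac23\sum_{t\in B_j\setminus\{s\}}\frac{p_t\theta_t^2}{1-p_s}\sigma_t\tilde\sigma_t\Big)^n\\&\le\prod_{t\in B_j}\cosh(u_t/4)\le e^{3/32}.\end{aligned}$$
Each mixture is therefore within total variation distance $1/4$ of $P_0$. Applying (13) conditionally gives $P(\zeta_j\ne\zeta_j'\mid O_s)\ge1/4$.

Now condition on the data, on $\zeta$ and $\zeta'$, and on both draws of the signs of the observed subgroups. For absent subgroups, the signs $\sigma_s$ and $\sigma_s'$ remain independent and uniform. The corresponding coordinates of $h_\omega-h_{\omega'}$ are thus independent and centred. By (11),
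$$EY\ge\frac12\sum_sp_sE\big[\{h_\omega(s)-h_{\omega'}(s)\}^2I(O_s)\big].$$
The squared difference equals $4\theta_s^2$ when $\sigma_s=\sigma_s'$ and $\zeta_j\ne\zeta_j'$. This event and $O_s$ occur together with probability at least $1/32$. Hence $EY\ge\|\theta\|^2/16$.

In both cases Lemma B.1 applies. Together with Section B.1, it proves the theorem. ∎

### C. Proof of Theorem 4.4

We may assume that $b$ exceeds a large absolute constant, since otherwise the bound is trivial for a suitable $C_\alpha$. A batch uses at most $b$ people because $J\le T$.

**One batch.** Fix $f$, condition on $\hat a$, and write $\mu=\mu_g(S)$ and $Q=E\mu^2$. By Hoeffding's inequality,
$$P(|\bar g_j-\mu|>t_j/2\mid S)\le2b^{-2}.$$
Outside this event,
$$|\phi_j(\bar g_j)-\mu^2|\le\tfrac32t_j|\mu|.$$
Indeed, if $|\bar g_j|\le t_j$, then $|\mu|\le3t_j/2$. If $|\bar g_j|>t_j$, then $|\mu|\ge t_j/2$, and the difference is at most $(t_j/2)(2|\mu|+t_j/2)$.

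The difference is always at most $4$. Hence
$$E\{\phi_j(\bar g_j)-\mu^2\}^2\le C(t_j^2Q+b^{-2}),\qquad EY_j^2\le C(t_j^2Q+b^{-2}).$$

Because $t_0>2$, we have $\phi_0(\bar g_0)=0$. The expectations therefore telescope to $E\widetilde Q=E\phi_J(\bar g_J)$. The sets are independent, $k_j\ge b/(2^{j+2}T)$, and $2^J>b/(4T)$. Adding the squared bias and the variance gives
$$E(\widetilde Q-Q)^2\le C(QT^3/b+b^{-2}).$$

Next, $|\widetilde Q_+^{1/2}-Q^{1/2}|$ is at most both $|\widetilde Q-Q|^{1/2}$ and $|\widetilde Q-Q|/Q^{1/2}$. Also $0\le Q^{1/2}-U(f)\le|\hat a-Ef|$. Chebyshev's inequality now gives
$$P\Big\{\big|\widetilde Q_+^{1/2}-U(f)\big|\le C\sqrt{T^3/b}\Big\}\ge3/4.$$

**Uniformity.** By Hoeffding's inequality, the median of the $r$ batches violates this error bound with probability at most $e^{-r/8}$. Sauer's lemma gives $\log|\mathcal D'|\le d\ell$, and $\mathcal D'$ is independent of the batches. With probability at least $1-\alpha/3$, therefore,
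$$\max_{f\in\mathcal D'}|\widehat U(f)-U(f)|\le C\sqrt{T^3/b}\le C_\alpha\ell^2\varepsilon_0.$$

We apply the $\varepsilon$-net theorem (Blumer et al., 1989) to the sets on which two rules disagree. With probability at least $1-\alpha/3$, any two rules in $\mathcal D$ that agree on the first $n_1$ participants disagree on a set of probability at most $C_\alpha d\ell/n$. Since $U$ is a seminorm bounded by the $L_2$ norm, every $f\in\mathcal D$ then has a representative $f'\in\mathcal D'$ with
$$\widehat V(f')=\widehat V(f),\qquad U(f')\le U(f)+C_\alpha\sqrt\ell\,\varepsilon_0 .$$

Finally, by (1) for VC classes, $\sup_{f\in\mathcal D}|\widehat V(f)-\mathcal V(f)+ER|\le C_\alpha\varepsilon_0$ with probability at least $1-\alpha/3$.

On these three events, the representative of every rule with $U(f)\le c$ satisfies the empirical constraint. The estimator therefore has value at least $\mathcal V_c-C_\alpha\varepsilon_0$ and unfairness at most $c+C_\alpha\ell^2\varepsilon_0$. ∎
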